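\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\hS}{\widehat{\mathbb{S}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pd}{\mathcal{P}^{BDF}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sym}{\operatorname{sym}}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Eigenvalue and Iteration Bounds for a Factorized Active-Set
Preconditioner in PDE-constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the Schur complement approximation of Porcelli, Simoncini and Tani for
elliptic optimal control with control, mixed or state constraints, in the worst case
over all active sets. The mass matrix is lumped. If the PDE matrix has a positive
definite symmetric part, we obtain an explicit upper bound for the preconditioned
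spectrum. For the finite difference Laplacian on a square or cube, with control or
mixed constraints, this bound is exact in the limit of fine meshes. If the
off-diagonal entries of the PDE matrix are also nonpositive, we estimate the worst
case of every eigenvalue from both sides. For upwind finite differences with constant
convection the two estimates agree up to absolute constants, for all values of the
mesh size $h$, the regularization parameters and the convection. For the seven-point
Laplacian on a cube we also determine the order of the worst-case number of
preconditioned {\sc minres} steps needed to halve the residual, in exact arithmetic
and with exact block solves. With control constraints and Tikhonov parameter
$\nu\le1$ this order is $\min\{\nu^{-3/16},h^{-3/4}\}$.
\end{abstract}

\section{The problem}
We are concerned with the linear systems generated by the optimal control problems
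\begin{equation}\label{pb}
\begin{array}{l}
\displaystyle\min_{\rm y,u}\ \frac12\|{\rm y-y_d}\|^2_{L^2(\Omega)}
+\frac\nu2\|{\rm u}\|^2_{L^2(\Omega)}\\[3mm]
\mbox{s.t. }\left\{\begin{array}{ll}
-\Delta{\rm y}+\beta\cdot\nabla{\rm y}={\rm u}&\mbox{in }\Omega,\\
{\rm y}=0&\mbox{on }\partial\Omega,\\
{\rm a}\le\alpha_u{\rm u}+\alpha_y{\rm y}\le{\rm b}&\mbox{a.e. in }\Omega.
\end{array}\right.
\end{array}
\end{equation}
Here $\Omega\subset\RR^d$ with $d=2,3$, $\nu>0$, and $\alpha_u,\alpha_y\ge0$ are not
both zero. The choices $(\alpha_u,\alpha_y)=(1,0)$, $(\epsilon,1)$ with $\epsilon>0$,
and $(0,1)$ give {\em control constraints} (CC), {\em mixed constraints} (MC) and
{\em state constraints} (SC), respectively.

After discretization, each step of an active-set Newton method requires the solution
of a saddle point system that depends on the current active set $\cA$. Porcelli,
Simoncini and Tani \cite{PST} precondition it through a factorized approximation $\hS$
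of a Schur complement $\bS$. Let $\lambda_1(\cA)\ge\dots\ge\lambda_n(\cA)$ be the
eigenvalues of $\hS^{-1}\bS$. The main spectral result of \cite{PST} bounds them from
below by $\frac12$. Its upper bound is expressed through the minimum of another
Rayleigh quotient, which involves $\cA$ and all parameters. The size of
$$
\Lambda_j:=\max_{\cA}\lambda_j(\cA)
$$
was left undetermined.

The purpose of this paper is to determine it. The answer involves the two numbers
\begin{equation}\label{tpm}
t_-=\min\{\nu^{-1/2},\alpha_y/\alpha_u\},\qquad
t_+=\max\{\nu^{-1/2},\alpha_y/\alpha_u\}\in(0,\infty],
\end{equation}
and the singular values $\sigma_1\le\dots\le\sigma_n$ of the discrete
convection-diffusion operator. Our main result, Theorem~\ref{th:main}, gives upper and
lower estimates of every $\Lambda_j$ for a lumped mass matrix and a PDE matrix that is
an M-matrix with positive semidefinite symmetric part. For upwind finite differences
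in three dimensions with constant $\beta$ it yields
\begin{equation}\label{intro}
\Lambda_j\asymp1+\frac{\min\{t_+,t_h\}}{t_-+\sigma_j},\qquad
t_h=6h^{-2}+\|\beta\|_1h^{-1},\qquad j=1,\dots,n.
\end{equation}
The implied constants do not depend on $j$, $h$, $\nu$, $\epsilon$, $\beta$ or the
domain.

Two further results complement this estimate. First, an explicit bound for $\Lambda_1$
holds without sign conditions on the entries of the PDE matrix. In the MC case it
implies $\Lambda_1\le1+\frac12(\epsilon/\sqrt\nu+\sqrt\nu/\epsilon)$. For the finite
difference Laplacian on a square or cube and $\alpha_u>0$, the explicit bound gives the
exact limit of $\Lambda_1$ as $h\to0$. Second, for the Laplacian on the unit cube we
find the order of the worst-case number of {\sc minres} steps, assuming exact
arithmetic and exact block solves. In the CC case with $\nu\le1$ it is
$\min\{\nu^{-3/16},h^{-3/4}\}$, whereas the extreme eigenvalues alone give the upper
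estimate $\min\{\nu^{-1/4},h^{-1}\}$.

Section~\ref{sec:descr} introduces the discrete problem and the preconditioner, and
Section~\ref{sec:over} recalls the available estimates. The eigenvalue bounds are
proved in Section~\ref{sec:eig} and the iteration counts in Section~\ref{sec:iter}.
Section~\ref{sec:concl} concludes the paper, and an appendix contains two technical
proofs.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and
$\sym X=\frac12(X+X^T)$. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$,
or $\sigma_1(X)\le\sigma_2(X)\le\cdots$ in increasing order. The symbol $\preceq$
denotes the semidefinite order, while $\le$ between matrices or vectors is meant
entrywise. For an index set $T$, $\Pi_T$ is the diagonal projection onto $T$, $P_T$
consists of its nonzero rows, and $X_{TT}=P_TXP_T^T$. The symbols $\lesssim$,
$\gtrsim$ and $\asymp$ hide positive absolute constants.

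\section{Description of the problem}\label{sec:descr}

\subsection{The discrete optimization problem}
Let $M\in\RR^{n\times n}$ be the lumped mass matrix, which is diagonal and positive
definite, and let $L$ discretize the differential operator. We minimize
$\frac12(y-y_d)^TM(y-y_d)+\frac\nu2u^TMu$ subject to $Ly=Mu$ and
$a\le\alpha_uu+\alpha_yy\le b$. As in \cite{PST}, we assume throughout that
\begin{equation}\label{acc}
L\ \mbox{is nonsingular and}\ L+L^T\succeq0 .
\end{equation}
We set
$$
B=M^{-1/2}L^TM^{-1/2},\qquad\sigma_j=\sigma_j(B).
$$
If $V\ge0$ is diagonal, then $B+V$ is nonsingular. Indeed, $(B+V)z=0$ forces
$z^TVz=0$, hence $Vz=0$ and $Bz=0$. We also have $\|(B+V+tI)^{-1}\|\le1/t$ for $t>0$.

Some results use the additional hypothesis
\begin{equation}\label{Z}
L_{ik}\le0\qquad\mbox{for }i\ne k .
\end{equation}
Then $B+V$ is a nonsingular M-matrix, and the following facts are standard
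\cite[Chapter~6]{BP}. The inverse of $B+V$ is nonnegative, and its $i$th diagonal entry
is at least $1/(B+V)_{ii}$. The entries of the inverse do not increase when $V$ is
increased, or when $B+V$ is replaced by a principal submatrix. We refer to the last
two facts as {\em monotonicity}.

Both hypotheses hold for the {\em upwind scheme} with constant $\beta$ on a finite set
$\Omega_h\subset h\mathbb Z^d$. In this case $M=h^dI$ and
\begin{equation}\label{upwind}
(Bz)(x)=\sum_{k=1}^d\big[(a_k^++a_k^-)z(x)-a_k^+z(x+he_k)-a_k^-z(x-he_k)\big],
\end{equation}
where $\{a_k^+,a_k^-\}=\{h^{-2},h^{-2}+|\beta_k|h^{-1}\}$ and $z=0$ outside
$\Omega_h$. For $\beta=0$ we write $B=-\Delta_h$. By the {\em unit cube} we mean
$\Omega_h=(0,1)^3\cap h\mathbb Z^3$ with an integer $1/h\ge2$.

\subsection{The active-set Newton method and its preconditioner}
Let $\cA\subseteq\{1,\dots,n\}$ be the active set and $\cI$ its complement, and put
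$\Pi=\Pi_\cA$, $Q=\Pi_\cI$. The Newton matrix \cite{HIK,PST} is
$$
J=\begin{bmatrix}A&E^T\\E&0\end{bmatrix},\qquad
A=\begin{bmatrix}M&0\\0&\nu M\end{bmatrix},\qquad
E=\begin{bmatrix}L&-M\\\alpha_yP_\cA&\alpha_uP_\cA\end{bmatrix}.
$$
Every index set is the active set at the solution for suitable data. To see this, fix
$y,u$ with $Ly=Mu$, choose bounds such that $b$ is attained exactly on $\cA$ and $a$
nowhere, and take the multiplier $\Pi\one$. The two stationarity equations then define
the adjoint state and $y_d$. An estimate valid for all data must therefore cover all
sets $\cA$.

Define
$$
c_u=\frac{\alpha_u}{\sqrt{\alpha_y^2\nu+\alpha_u^2}},\qquad
c_y=\frac{\alpha_y\sqrt\nu}{\sqrt{\alpha_y^2\nu+\alpha_u^2}},
$$
so that $c_u^2+c_y^2=1$. Eliminating the second diagonal block of $S=EA^{-1}E^T$
leaves the Schur complement $\nu^{-1}\bS$, where
$$
\bS=\nu L(Q+c_u^2\Pi)M^{-1}L^T+(Q+c_y^2\Pi)M+\sqrt\nu\,c_uc_y(L\Pi+\Pi L^T).
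$$
The approximation proposed in \cite{PST} is
$$
\hS=L_1M^{-1}L_1^T,\qquad L_1=\sqrt\nu\,L(Q+c_u\Pi)+(Q+c_y\Pi)M .
$$
Let $\widehat S$ be obtained by substituting $\hS$ for $\bS$ in the block factorization
of $S$. The eigenvalues of $\widehat S^{-1}S$ are $\lambda_1,\dots,\lambda_n$ and
$|\cA|$ copies of $1$. The block diagonal preconditioner of \cite{PST} is
$\pd={\rm blkdiag}(A,\widehat S)$.

In the variables $z=M^{1/2}x$ and $w=\sqrt\nu Bz$, the two quadratic forms read
\begin{equation}\label{forms}
\begin{aligned}
x^T\bS x&=\|Qw\|^2+\|Qz\|^2+\|\Pi(c_uw+c_yz)\|^2,\\
x^T\hS x&=\|Q(w+z)\|^2+\|\Pi(c_uw+c_yz)\|^2 .
\end{aligned}
\end{equation}
The matrix $\hS$ is nonsingular. If $x^T\hS x=0$, then $z_iw_i\le0$ for all $i$, and
$z^Tw\ge0$ forces all these products to vanish. It follows that $z=0$ if $c_y>0$ and
$w=0$ if $c_y=0$, so $x=0$. The bound $\lambda_n\ge\frac12$ of \cite{PST} is visible
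in (\ref{forms}). Each $\lambda_j(\cA)$ depends continuously on $(c_u,c_y)$, so we may
treat the SC case as the limit $\alpha_u\downarrow0$.

\section{Overview of the current estimates}\label{sec:over}
For $\cA=\emptyset$, the matrix $\hS$ is the approximation of Pearson and Wathen, and
the eigenvalues lie in $[\frac12,1]$ \cite{PW12,PW13}. For general $\cA$,
\cite[Proposition~4.4]{PST} gives the interval $[\frac12,1/(1+\alpha_{\min})]$. Here
$\alpha_{\min}$ is the smallest eigenvalue of the pencil $(\hS-\bS,\bS)$, so the upper
end is a reformulation of $\lambda_1(\cA)$. The explicit interval $[\frac12,3]$ is
obtained in \cite[Proposition~4.7]{PST} for the MC case with $\nu=\epsilon^2$. In the
CC and SC cases, the same paper shows that $\lambda_1(\cA)$ stays bounded as $\nu\to0$
when the mesh and the active set are fixed. Porcelli, Simoncini and Stoll
\cite[Proposition~4.2]{PSS} extend the CC estimate to sparse control. Related
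factorizations are used for Moreau--Yosida penalties \cite{PSW} and for interior point
methods \cite{PG}.

The closest mesh independent analysis is that of Schiela and Ulbrich \cite{SU}, who
study a preconditioner of the same type in function space. For control constraints
they obtain a condition number $O(\nu^{-1/2})$, and hence $O(\nu^{-1/4})$ conjugate
gradient steps. They obtain better rates under regularity assumptions on the active
set. The order $\nu^{-1/2}$ of our upper bound for $\Lambda_1$ in the CC case is
therefore not new. To our knowledge, the exact constant, the matching estimates for all
eigenvalues and all parameters, and the sharp iteration counts for arbitrary active
sets are new.

Other preconditioners for these systems include those of Herzog and Sachs \cite{HS}
and the multigrid method of Dr\u{a}g\u{a}nescu and Saraswat \cite{DS}. Haaf and Herzog
\cite{HH} recently obtained spectral bounds for the Newton systems of a proximal
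method that are independent of the mesh and of the iterate, but not of $\nu$. Our
lower bounds concern $\hS$ only and say nothing about these methods.

\section{New estimates for the active-set Schur complement approximation}
\label{sec:eig}
We begin with a bound that needs only (\ref{acc}). Its proof is an instance of the
S-procedure \cite{PT}. We subtract a multiple of a nonnegative quadratic form, chosen
so that the remainder is a sum of squares for every $\cA$.

Given $m,\ell\ge0$ with $m\ell<1$, let
$$
r_0=1-m\ell,\qquad r_1=(c_u+\ell c_y)(c_y+mc_u),\qquad r_2=(1+m)(1+\ell).
$$
Expanding the products shows that $r_2>r_1$. If $r_1>0$, let $\mu(m,\ell)$ be the
unique positive root of
\begin{equation}\label{Psi}
\Psi(\mu)=4r_1(r_2-r_1)\mu^2+\big(4r_1(1+m\ell)-2r_0^2\big)\mu-r_0^2 .
\end{equation}

\begin{proposition}\label{pr:upper}
Assume that $r_1>0$, and that $w=\sqrt\nu Bz$ satisfies $(w-mz)^T(z-\ell w)\ge0$ for
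all $z$ in a subspace of dimension $n-j+1$. Then
$$
\Lambda_j\le1+\mu(m,\ell)\le1+\frac1{2r_1}.
$$
\end{proposition}

\begin{proof}
Put $\mu=\mu(m,\ell)$, $p=w-mz$ and $q=z-\ell w$. Then $r_0w=p+mq$ and
$r_0z=q+\ell p$. By (\ref{forms}), $x^T(\hS-\bS)x=2z^TQw$, and substitution gives
\begin{equation}\label{sos}
r_0^2\,x^T\big((1+\mu)\hS-\bS\big)x
=\sum_{i\in\cI}\Phi_\cI(p_i,q_i)+\sum_{i\in\cA}\Phi_\cA(p_i,q_i)+4\mu r_1\,p^Tq,
\end{equation}
where, for scalar arguments,
\begin{align*}
\Phi_\cA(p,q)&=\mu\big((c_u+\ell c_y)p-(c_y+mc_u)q\big)^2,\\
\Phi_\cI(p,q)&=\big(\mu(1+\ell)^2+2\ell\big)p^2
+2\big(\mu r_2+1+m\ell-2\mu r_1\big)pq\\
&\qquad+\big(\mu(1+m)^2+2m\big)q^2 .
\end{align*}
Using $(1+m\ell)r_2-m(1+\ell)^2-\ell(1+m)^2=r_0^2$, we find that the determinant of
the binary form $\Phi_\cI$ equals $\Psi(\mu)=0$. Its diagonal coefficients are
positive, so $\Phi_\cI$ is a square. Thus (\ref{sos}) is nonnegative on the given
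subspace, and the first inequality follows from the Courant--Fischer theorem. The
second holds because
$\Psi(1/(2r_1))=(r_2-r_0^2)/r_1+1+2m\ell-r_0^2\ge0$.
\end{proof}

The subspace hypothesis holds with $\ell=0$ if $m$ is the $j$th smallest eigenvalue of
$\sqrt\nu\sym B$. It holds with $m=0$ if $\ell$ is the $j$th smallest eigenvalue of
$\nu^{-1/2}\sym(B^{-1})$. For $j=1$ we obtain the following cases.

\begin{corollary}\label{cor:explicit}
In the MC case, for every active set,
$$
{\rm spec}(\hS^{-1}\bS)\subset\left[\frac12,\
1+\frac12\left(\frac{\epsilon}{\sqrt\nu}+\frac{\sqrt\nu}{\epsilon}\right)\right].
$$
If $L+L^T\succ0$, then in the CC and SC cases
$$
\Lambda_1\le\frac{1+2\gamma+\sqrt{1+4\gamma^2}}{4\gamma},\qquad
\gamma=\begin{cases}\sqrt\nu\,\lambda_{\min}(\sym B)&\mbox{\rm(CC)},\\
\nu^{-1/2}\lambda_{\min}(\sym(B^{-1}))&\mbox{\rm(SC)}.\end{cases}
$$
\end{corollary}

\begin{proof}
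In the MC case take $m=\ell=0$, so that $r_1=\epsilon\sqrt\nu/(\nu+\epsilon^2)$. In
the CC case take $(m,\ell)=(\gamma,0)$, and in the SC case $(m,\ell)=(0,\gamma)$. In
both, $\Psi(\mu)=4\gamma\mu^2+(4\gamma-2)\mu-1$.
\end{proof}

In particular, for $\nu=\epsilon^2$ the interval $[\frac12,3]$ shrinks to
$[\frac12,2]$. We next show that Proposition~\ref{pr:upper} is exact in the limit for
symmetric problems.

\begin{proposition}\label{pr:exact}
Fix $\nu$, $\alpha_y$ and $\alpha_u>0$. Consider a sequence of symmetric positive
definite matrices $B$ with $\sigma_1\to\sigma>0$ and $\max_i(B^{-1})_{ii}\to0$. Then
$$
\Lambda_1\to1+\mu(\sqrt\nu\,\sigma,0).
$$
\end{proposition}

\begin{proof}
Let $F=\sqrt\nu B$, $m=\sqrt\nu\sigma_1$ and $\mu=\mu(m,0)$, and let $F\phi=m\phi$ with
$\|\phi\|=1$. By Proposition~\ref{pr:upper}, it suffices to show
$\Lambda_1\ge1+\mu-o(1)$. For $\ell=0$ we have
$$
\Phi_\cA(p,q)=\mu c_u^2(p-x_1q)^2,\qquad\Phi_\cI(p,q)=\mu(p+x_2q)^2,
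$$
with $x_1=m+c_y/c_u>0$ and $x_2=1+m+(1-2\mu r_1)/\mu>0$. These numbers converge along
the sequence.

Declare each index active, independently, with probability $x_2/(x_1+x_2)$. The
diagonal entries of $D=x_1\Pi-x_2Q$ then have mean zero and variance $x_1x_2$. Hence
$v=F^{-1}D\phi$ satisfies
$$
\mathbb E\|v\|^2=x_1x_2\sum_i\phi_i^2(F^{-2})_{ii}
\le\frac{x_1x_2}{m}\max_i(F^{-1})_{ii}\to0 .
$$
Choose active sets with $\|v\|\to0$, and take $z=\phi+v$. Then $p=D\phi-mv$ and
$q=\phi+v$, so the two sums in (\ref{sos}) are $O(\|v\|^2)$. Since
$\phi^TD\phi=m\phi^Tv$, we also have $p^Tq\to0$. On the other hand,
$$
x^T\hS x=\|(Q+c_u\Pi)(F+Q+(c_y/c_u)\Pi)z\|^2\ge c_u^2m^2\|z\|^2
$$
stays away from zero. Therefore $x^T\bS x/x^T\hS x=1+\mu-o(1)$.
\end{proof}

The hypotheses hold for $B=-\Delta_h$ on the unit square or cube, with
$\sigma=d\pi^2$. Indeed, the normalized sine eigenvectors have squared entries at most
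$(2h)^d$, so $(B^{-1})_{ii}\lesssim h^d\sum_{j\le n}j^{-2/d}\to0$. Since $\mu(0,0)=1$
for $\nu=\epsilon^2$, letting $\nu=\epsilon^2\to0$ shows that the upper end of
$[\frac12,2]$ cannot be lowered, even for the Laplacian.

\begin{remark}
{\rm
In the MC case a diagonal scaling halves the condition number bound of
Corollary~\ref{cor:explicit}. Let $\widetilde\bS=L_1(I-\frac12Q)M^{-1}L_1^T$. Then
$$
0\le x^T(\bS-\widetilde\bS)x=\tfrac12\|Q(w+z)\|^2-2z^TQw\le
\frac{x^T\widetilde\bS x}{2c_uc_y},
$$
because $-z^TQw\le z^T\Pi w\le\|\Pi(c_uw+c_yz)\|^2/(4c_uc_y)$ and $2c_uc_y\le1$. The
spectrum of $\widetilde\bS^{-1}\bS$ thus lies in $[1,1+1/(2c_uc_y)]$, which is $[1,2]$
for $\nu=\epsilon^2$.
}
\end{remark}

To obtain two-sided estimates for all eigenvalues of nonsymmetric problems, we relate
them to the singular values of a resolvent. Let $\alpha_u>0$, let $t_\pm$ be as in
(\ref{tpm}), and put $\kappa=t_+-t_-$. If $\nu^{-1/2}\ge\alpha_y/\alpha_u$, set
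$T=\cI$ and $B_*=B$. Otherwise set $T=\cA$ and $B_*=B^T$. Let $U$ be the complement of
$T$, and define
\begin{equation}\label{YT}
\begin{gathered}
V=\nu^{-1/2}Q+\frac{\alpha_y}{\alpha_u}\Pi=t_-I+\kappa\Pi_T,\\
R=(B_*+V)^{-1},\qquad Y_T=\kappa\Pi_TR .
\end{gathered}
\end{equation}
As $\cA$ ranges over all index sets, so does $T$.

\begin{lemma}\label{le:red}
Let $\omega=\sqrt{2(t_+^2+t_-^2)}/t_+\in[\sqrt2,2]$. Then $\|Y_T\Pi_T\|\le1$ and
$$
\big|\sqrt{\lambda_j(\cA)}-\omega s_j(Y_T)\big|\le3,\qquad j=1,\dots,n.
$$
\end{lemma}

\begin{proof}
For any vector $f$ and $v=(B+V)^{-1}V^{1/2}f$, we have
$\|2V^{1/2}v-f\|^2=\|f\|^2-4v^TBv$. Hence
\begin{equation}\label{contr}
\|2V^{1/2}(B+V)^{-1}V^{1/2}-I\|\le1,\qquad\|V^{1/2}RV^{1/2}\|\le1 .
\end{equation}
In particular, $W=2\nu^{-1/2}Q(B+V)^{-1}Q-Q$ satisfies $\|W\|\le1$.

Now change variables in (\ref{forms}) to
$$
f=Q(w+z)+\Pi(c_uw+c_yz)=\sqrt\nu\,(Q+c_u\Pi)(B+V)z .
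$$
Since $\nu^{-1/2}/c_u=\omega t_+/\sqrt2$, we get
$$
Q(z-w)=Q(2z-f)=Wf+\sqrt2\,\omega t_+Q(B+V)^{-1}\Pi f .
$$
Moreover, $x^T\hS x=\|f\|^2$ and
$x^T\bS x=\|\Pi f\|^2+\frac12\|Qf\|^2+\frac12\|Q(z-w)\|^2$. Thus $\sqrt{\lambda_j}$ is
the $j$th singular value of
$$
\begin{bmatrix}\Pi+Q/\sqrt2\\W/\sqrt2\end{bmatrix}
+\begin{bmatrix}0\\\omega t_+Q(B+V)^{-1}\Pi\end{bmatrix}.
$$
The first matrix has norm at most one, because $W=WQ$. The matrix $Q(B+V)^{-1}\Pi$ is
$\Pi_TR\Pi_U$ or its transpose. Finally,
$$
t_+\Pi_TR\Pi_U-Y_T=t_+^{-1/2}\,\Pi_TV^{1/2}RV^{1/2}
\big(t_-^{1/2}\Pi_U-\kappa t_+^{-1/2}\Pi_T\big)
$$
has norm at most one by (\ref{contr}). Multiplying it on the right by $\Pi_T$ gives
$\|Y_T\Pi_T\|\le1$. Weyl's inequality bounds the total error by $1+\omega\le3$.
\end{proof}

For symmetric $B$, adding $V\ge0$ cannot lower any singular value. Under (\ref{Z}),
the same is true for nonsymmetric $B$ up to a constant factor.

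\begin{lemma}\label{le:sv}
Assume (\ref{Z}), and let $V\ge0$ be diagonal. Then $\sigma_j(B)\le6\,\sigma_j(B+V)$
for all $j$.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_j(B+V)$, $G=(B+3\sigma I)^{-1}$ and $G'=(B+V+3\sigma I)^{-1}$. By
monotonicity $0\le G'\le G$, so $|2G'-G|\le G$ entrywise. Therefore
$\|2G'-G\|\le\|G\|\le1/(3\sigma)$. As $s_j(G')\ge1/(4\sigma)$, Weyl's inequality gives
$$
s_j(G)\ge\frac2{4\sigma}-\frac1{3\sigma}=\frac1{6\sigma}.
$$
Since $\|Bx\|\le\|(B+3\sigma I)x\|$ for all $x$, we conclude that
$\sigma_j(B)\le\sigma_j(B+3\sigma I)\le6\sigma$.
\end{proof}

For the lower bound we need a set $T$ that is sparse but evenly spread. Sets of this
kind are familiar from the homogenization of perforated domains \cite{RT}. We obtain
one from a theorem of Kyng, Luh and Song, which refines the solution of the
Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}. The following
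statement is \cite[Theorem~1.4]{KLS} for Bernoulli variables with mean $\theta$: for
$u_1,\dots,u_n\in\RR^n$ and $\theta\in[0,1]$, there is a set $T$ such that
\begin{equation}\label{KLS}
\Big\|\sum_{i\in T}u_iu_i^T-\theta\sum_{i=1}^nu_iu_i^T\Big\|
\le4\Big\|\theta(1-\theta)\sum_{i=1}^n(u_iu_i^T)^2\Big\|^{1/2}.
\end{equation}

We can now state the main result. In the SC case we put $\kappa=\infty$.

\begin{theorem}\label{th:main}
Assume (\ref{acc}) and (\ref{Z}), fix $j$, and let $\tau=t_-+\sigma_j$. Let $\bar B$ be
a matrix with nonpositive off-diagonal entries and $\sym\bar B\succeq0$ that has $B$ as
a principal submatrix; the choice $\bar B=B$ is allowed. Suppose that
$$
0<g_-\le\big((\bar B+\tau I)^{-1}\big)_{ii}\le g_+\qquad\mbox{for all indices $i$ of $B$.}
$$
Then, in the CC, MC and SC cases,
$$
10^{-6}\left(1+\frac{\min\{\kappa,1/g_+\}}{t_-+\sigma_j}\right)\le\Lambda_j\le
205\left(1+\frac{\min\{\kappa,1/g_-\}}{t_-+\sigma_j}\right).
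$$
\end{theorem}

\begin{proof}
By continuity we may assume $\alpha_u>0$. If $\kappa=0$, then $Y_T=0$, and the claim
follows from Lemma~\ref{le:red} and $\lambda_j\ge\frac12$. So let $0<\kappa<\infty$.
The hypotheses are invariant under transposition, and we write $B$ for $B_*$. Put
$$
K_\pm=\frac{\min\{\kappa,1/g_\pm\}}{\tau},\qquad G=(B+\tau I)^{-1},\qquad
R'=(B+\tau I+\kappa\Pi_T)^{-1}.
$$
We shall use the relations
\begin{gather}
R=R'(I+\sigma_jR),\qquad R'=R(I-\sigma_jR'),\qquad R'=G-\kappa G\Pi_TR',\label{res}\\
\sym G=G\,\sym(B+\tau I)\,G^T\succeq\tau GG^T.\label{symG}
\end{gather}

{\em Upper bound.} Let $T$ be arbitrary. Lemma~\ref{le:sv} gives
$s_j(R)\le6/\sigma_j$, so the first identity in (\ref{res}) yields
$s_j(Y_T)\le7\|\kappa\Pi_TR'\|$. By monotonicity, the last norm does not decrease if
$B$ is replaced by $\bar B$. In estimating it we may thus assume that $G_{ii}\ge g_-$
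for $i\in T$.

The matrix $\kappa\Pi_TR'$ is nonnegative, so its norm is attained at a unit vector
$f\ge0$. The vector $q=\kappa\Pi_TR'f$ is nonnegative and supported in $T$. Multiplying
$R'f=G(f-q)$ by $q^T$ and using (\ref{symG}), we obtain
$$
\mathcal E:=\kappa^{-1}\|q\|^2+q^TGq=q^TGf\le\|G^Tq\|\le(\mathcal E/\tau)^{1/2}.
$$
Hence $\mathcal E\le1/\tau$. Since $G\ge0$ and $q\ge0$, we have
$q^TGq\ge g_-\|q\|^2$. It follows that
$$
\|\kappa\Pi_TR'\|^2=\|q\|^2\le\frac1{\tau(\kappa^{-1}+g_-)}\le K_- .
$$
Lemma~\ref{le:red} now gives $\lambda_j\le(3+14\sqrt{K_-})^2\le205(1+K_-)$.

{\em Lower bound.} If $K_+\le1024$, the bound $\lambda_j\ge\frac12$ suffices.
Otherwise, set
$$
\delta=\max\{1/\kappa,g_+\},\qquad\theta=1024\,\tau\delta=1024/K_+<1 .
$$
The matrix $H=\sym G$ is positive definite with $\|H\|\le1/\tau$, and
$H_{ii}\le\delta$ by monotonicity. Apply (\ref{KLS}) to $u_i=H^{1/2}e_i$, for which
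$\sum_i(u_iu_i^T)^2\preceq\delta H$. We obtain a set $T$ with
\begin{equation}\label{sample}
\|H^{1/2}(\Pi_T-\theta I)H^{1/2}\|\le4\sqrt{\theta\delta/\tau}=128\,\delta .
\end{equation}

This has two consequences. First, $\|H_{TT}\|\le\theta/\tau+128\delta=1152\delta$.
Since $0\le G\le2H$ entrywise,
\begin{equation}\label{GTT}
\|\kappa^{-1}I+G_{TT}\|\le2305\,\delta .
\end{equation}
Second, $\|H^{-1/2}G\|^2\le1/\tau$ by (\ref{symG}), so (\ref{sample}) implies
$\|G^T\Pi_TG-\theta G^TG\|\le128\delta/\tau$. As
$s_j(G)\ge1/(\tau+\sigma_j)\ge1/(2\tau)$, we get
\begin{equation}\label{PG}
s_j(P_TG)^2\ge\frac{\theta}{4\tau^2}-\frac{128\,\delta}{\tau}=\frac{128\,\delta}{\tau}.
\end{equation}

The last two identities in (\ref{res}) give
$$
P_TG=(\kappa^{-1}I+G_{TT})\,\kappa P_TR'=(\kappa^{-1}I+G_{TT})\,P_TY_T\,(I-\sigma_jR').
$$
Here $I-\sigma_jR'=(B+V)(B+V+\sigma_jI)^{-1}$ has norm at most one. Together with
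(\ref{GTT}) and (\ref{PG}), this shows that
\begin{equation}\label{lowY}
s_j(Y_T)\ge\frac{\sqrt{128\,\delta/\tau}}{2305\,\delta}\ge\frac{\sqrt{K_+}}{204}.
\end{equation}
Finally, Lemma~\ref{le:red} and $\lambda_j\ge\frac12$ imply
$s_j(Y_T)\le4\sqrt{\lambda_j}$. Hence $\lambda_j\ge K_+/816^2\ge10^{-6}(1+K_+)$.
\end{proof}

With $\bar B=B$, the two bounds have the same order on any mesh for which
$\kappa g_+\le1$. For the upwind scheme they have the same order without any such
condition. Let
$$
\widehat b(\xi)=\sum_{k=1}^d\big(a_k^++a_k^--a_k^+e^{{\rm i}\xi_k}-a_k^-e^{-{\rm i}\xi_k}\big),
\qquad
g(t)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{{\rm d}\xi}{t+\widehat b(\xi)}.
$$

\begin{corollary}\label{cor:upwind}
Consider the upwind scheme (\ref{upwind}) on any finite set $\Omega_h$.

i) For $d=2,3$ and all $j$,
$$
\Lambda_j\asymp1+\frac{\min\{\kappa,1/g(t_-+\sigma_j)\}}{t_-+\sigma_j}.
$$

ii) For $d=3$, the estimate (\ref{intro}) holds.

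iii) On the unit cube, $\sigma_1\asymp1+\|\beta\|$ and $\sigma_j\ge4j^{2/3}$.
\end{corollary}

\begin{proof}
i) Let $\bar B$ be the matrix of (\ref{upwind}) on a large periodic grid containing
$\Omega_h$. All diagonal entries of $(\bar B+tI)^{-1}$ equal the same Riemann sum for
$g(t)$. Apply Theorem~\ref{th:main} and let the period tend to infinity.

ii) The diagonal entries of $\bar B$ equal $t_h$, so $g(t)\ge1/(t+t_h)$. We have
${\rm Re}\,\widehat b(\xi)\gtrsim h^{-2}\|\xi\|^2$, and $\|\xi\|^{-2}$ is locally
integrable in three dimensions. Hence $g(t)\lesssim h^2$.

Next, integrate with respect to a single variable $\xi_k$. The remaining terms of
$t+\widehat b$ add up to a number $\zeta$ with ${\rm Re}\,\zeta>0$. Expansion in a
geometric series shows that the mean over $\xi_k$ has modulus
$$
\left|\sum_{l\ge0}\binom{2l}{l}\frac{(a_k^+a_k^-)^l}{(\zeta+a_k^++a_k^-)^{2l+1}}\right|
\le\frac1{|a_k^+-a_k^-|}=\frac h{|\beta_k|}.
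$$
Altogether, $t_h\lesssim1/g(t)\le t_h+t$. Insert this in i), and note that replacing
$\kappa$ by $t_+=\kappa+t_-$ changes the quotient by at most one.

iii) We have $\sym B\succeq-\Delta_h$. The eigenvalues of $-\Delta_h$ are indexed by
$k\in\{1,\dots,1/h-1\}^3$ and are at least $4\|k\|^2$. Since
$\|Bx\|\,\|x\|\ge x^TBx$, this gives $\sigma_j\ge4j^{2/3}$.

For each $k$, one of the grid functions $\psi=x_k$ and $\psi=1-x_k$ satisfies
$B\psi\ge|\beta_k|\one$, and the other satisfies the same inequality for $B^T$. The row
and column sums of $B^{-1}$ are therefore at most $1/|\beta_k|$, so
$\sigma_1\ge|\beta_k|$. Conversely, let $\phi$ be the first normalized eigenvector of
$-\Delta_h$. Its one-sided difference quotients have squared norm at most
$\phi^T(-\Delta_h)\phi\le3\pi^2$. Thus
$\sigma_1\le\|B\phi\|\lesssim1+\|\beta\|$.
\end{proof}

On the unit cube, the dependence of the largest eigenvalue on all four parameters is
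therefore
$$
\Lambda_1\asymp1+\begin{cases}
\dfrac{\min\{\nu^{-1/2},t_h\}}{1+\|\beta\|}&\mbox{(CC)},\\[3mm]
\dfrac{\min\{\max\{\nu^{-1/2},\epsilon^{-1}\},t_h\}}
{\min\{\nu^{-1/2},\epsilon^{-1}\}+1+\|\beta\|}&\mbox{(MC)},\\[3mm]
\dfrac{t_h}{\nu^{-1/2}+1+\|\beta\|}&\mbox{(SC)}.
\end{cases}
$$

\begin{remark}
{\rm
These formulas agree with two trends reported in \cite{PST}: the CC spectrum improves
under strong convection, and the MC solver is fastest near $\nu=\epsilon^2$. They also
show that the boundedness as $\nu\to0$ recalled in Section~\ref{sec:over} is not uniform
in $h$ in the CC case. Indeed, $\Lambda_1\asymp h^{-2}$ for $\beta=0$ and $\nu\le h^4$.
}
\end{remark}

\section{Iteration counts for the preconditioned Newton systems}\label{sec:iter}
We now consider {\sc minres} preconditioned by $\pd$, in exact arithmetic and with
exact solves with $L_1$ and $L_1^T$. By \cite[Lemma~2.1]{FRSW}, the spectrum $\Theta$
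of $(\pd)^{-1}J$ consists of the numbers
\begin{equation}\label{theta}
\tfrac12\pm\sqrt{\lambda+\tfrac14},\qquad\lambda\in{\rm spec}(\widehat S^{-1}S),
\end{equation}
and possibly of $1$.

For $0<\eta<1$, let $N(\eta)$ be the least number of steps that reduces the
$(\pd)^{-1}$-norm of the residual by the factor $\eta$, for every active set and every
initial residual. For a symmetric matrix, the largest relative residual after $k$ steps
equals the minimum of $\max_\Theta|q|$ over polynomials $q$ of degree at most $k$ with
$q(0)=1$ \cite{GG,Jo}. Estimating $N(\eta)$ is thus a problem of polynomial
approximation on $\Theta$.

Throughout this section we use the upwind scheme on the unit cube, and we set
$$
\rho=\min\{t_+,t_h\},\qquad\chi=\left(\frac{\rho}{t_-+\rho^{1/4}}\right)^{1/2}.
$$
Large eigenvalues alone do not imply slow convergence, since they may be clustered. The
next two lemmas show that they can be spread out, and that this does slow the method.
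Both are proved in the appendix.

\begin{lemma}\label{le:dense}
There are absolute constants $\chi_*,c_*,C_*>0$ with the following property. If
$\beta=0$ and $\chi\ge\chi_*$, then for some active set every point of $[0,c_*\chi]$
lies within distance $C_*$ of one of the numbers $\sqrt{\lambda_j(\cA)}$.
\end{lemma}

\begin{lemma}\label{le:poly}
Suppose that every point of $[-r,r]$ lies within distance $\delta>0$ of a finite set
$\Theta\subset\RR$, and let $1\le k\le r/(100\,\delta)$. Then $\max_\Theta|q|>\frac12$
for every real polynomial $q$ of degree at most $k$ with $q(0)=1$.
\end{lemma}

\begin{theorem}\label{th:iter}
For the upwind scheme on the unit cube, in the CC, MC and SC cases, the following hold.

i) For every constant $\beta$, $N(\eta)\lesssim(1+\chi)\log(2/\eta)$.

ii) For $\beta=0$, $N(1/2)\asymp1+\chi$.
\end{theorem}

\begin{proof}
i) Let $j=\lceil\chi\rceil$. If $t_-\ge\rho^{1/4}$, then $\rho/t_-\le2\chi^2$.
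Otherwise $\chi^2\ge\rho^{3/4}/2$, and so $\rho/j^{2/3}\lesssim\chi^2$. In both cases
$\rho/(t_-+j^{2/3})\lesssim\chi^2$. By Corollary~\ref{cor:upwind}, at most $j-1$
eigenvalues of $\widehat S^{-1}S$ exceed a number $\bar\lambda\asymp1+\chi^2$. This is
also true if $j>n$.

By (\ref{theta}) and $\lambda\ge\frac12$, all $\theta\in\Theta$ satisfy
$|\theta|>\frac13$, and at most $2(j-1)$ of them satisfy
$|\theta|>1+\sqrt{\bar\lambda}$. Following Axelsson and Lindskog \cite{AL}, we remove
each such outlier $\theta_i$ by the factor $1-\theta^2/\theta_i^2$. These factors have
modulus at most one on the rest of $\Theta$. Multiply their product by the Chebyshev
polynomial in $\theta^2$ for the interval $[\frac19,(1+\sqrt{\bar\lambda})^2]$,
normalized to equal one at the origin. A degree $\lesssim\sqrt{\bar\lambda}\log(2/\eta)$
makes it at most $\eta$ in modulus on that interval. The outlier factors add at most
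$4(j-1)\le4\chi$ to the degree.

ii) Only the lower bound remains. Since $N(1/2)\ge1$, we may assume that $\chi$ exceeds
a large absolute constant. Take the active set of Lemma~\ref{le:dense}. The numbers
(\ref{theta}) are within distance one of $\pm\sqrt\lambda$. Hence
Lemma~\ref{le:poly} applies with $r=c_*\chi$ and $\delta=C_*+1$.
\end{proof}

For $\beta=0$ we have $\chi\asymp\min\{(\rho/t_-)^{1/2},\rho^{3/8}\}$, and in
particular
$$
N(1/2)\asymp1+\begin{cases}
\min\{\nu^{-3/16},\,h^{-3/4}\}&\mbox{(CC)},\\
\min\{\nu^{1/4}h^{-1},\,h^{-3/4}\}&\mbox{(SC)}.
\end{cases}
$$
In the MC case with fixed $\nu$, small $\epsilon$ and $h^2\le\epsilon$, the count grows
like $\epsilon^{-3/8}$, although $\Lambda_1$ grows like $\epsilon^{-1}$.

\section{Conclusions}\label{sec:concl}
For upwind finite differences with constant convection, the worst case of every
eigenvalue of the preconditioned Schur complement of \cite{PST} is now known up to
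absolute constants. In three dimensions it is the ratio (\ref{intro}), which covers
control, mixed and state constraints in one formula. For the Laplacian on a cube we
have also found the order of the worst-case {\sc minres} iteration count, and, when
$\alpha_u>0$, the exact fine-mesh limit of the largest eigenvalue.

The constants in Theorem~\ref{th:main} have not been optimized. The active sets behind
the lower bounds depend on $j$ and on the parameters, and the sets met in a given
application may behave much better. We have not proved a matching lower bound for the
iteration count when $\beta\ne0$. Nor have we studied rounding errors or inexact
multigrid solves.

\begin{thebibliography}{99}
\bibitem{AL} {\sc O. Axelsson and G. Lindskog}, {\em On the rate of convergence of the
preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp.~499--523.

\bibitem{BP} {\sc A. Berman and R. J. Plemmons}, {\em Nonnegative Matrices in the
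Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{DS} {\sc A. Dr\u{a}g\u{a}nescu and J. Saraswat}, {\em Optimal-order
preconditioners for linear systems arising in the semismooth Newton solution of a class
of control-constrained problems}, arXiv:1411.6065, 2014.

\bibitem{FRSW} {\sc B. Fischer, A. Ramage, D. J. Silvester, and A. J. Wathen}, {\em
Minimum residual methods for augmented systems}, BIT, 38 (1998), pp.~527--543.

\bibitem{GG} {\sc A. Greenbaum and L. Gurvits}, {\em Max-min properties of matrix
factor norms}, SIAM J. Sci. Comput., 15 (1994), pp.~348--358.

\bibitem{HH} {\sc N. Haaf and R. Herzog}, {\em Preconditioned latent variable proximal
point method for optimal control problems with control constraints}, arXiv:2610.16678,
2026.

\bibitem{HS} {\sc R. Herzog and E. Sachs}, {\em Preconditioned conjugate gradient
method for optimal control problems with control and state constraints}, SIAM J. Matrix
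Anal. Appl., 31 (2010), pp.~2291--2317.

\bibitem{HIK} {\sc M. Hinterm\"uller, K. Ito, and K. Kunisch}, {\em The primal-dual
active set strategy as a semismooth Newton method}, SIAM J. Optim., 13 (2002),
pp.~865--888.

\bibitem{Jo} {\sc W. Joubert}, {\em A robust GMRES-based adaptive polynomial
preconditioning algorithm for nonsymmetric linear systems}, SIAM J. Sci. Comput., 15
(1994), pp.~427--439.

\bibitem{KLS} {\sc R. Kyng, K. Luh, and Z. Song}, {\em Four deviations suffice for rank
1 matrices}, Adv. Math., 375 (2020), 107366; arXiv:1901.06731.

\bibitem{MSS} {\sc A. W. Marcus, D. A. Spielman, and N. Srivastava}, {\em Interlacing
families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of
Math. (2), 182 (2015), pp.~327--350.

\bibitem{PG} {\sc J. W. Pearson and J. Gondzio}, {\em Fast interior point solution of
quadratic programming problems arising from PDE-constrained optimization}, Numer.
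Math., 137 (2017), pp.~959--999.

\bibitem{PSW} {\sc J. W. Pearson, M. Stoll, and A. J. Wathen}, {\em Preconditioners for
state-constrained optimal control problems with Moreau--Yosida penalty function},
Numer. Linear Algebra Appl., 21 (2014), pp.~81--97.

\bibitem{PW12} {\sc J. W. Pearson and A. J. Wathen}, {\em A new approximation of the
Schur complement in preconditioners for PDE-constrained optimization}, Numer. Linear
Algebra Appl., 19 (2012), pp.~816--829.

\bibitem{PW13} {\sc J. W. Pearson and A. J. Wathen}, {\em Fast iterative solvers for
convection-diffusion control problems}, Electron. Trans. Numer. Anal., 40 (2013),
pp.~294--310.

\bibitem{PT} {\sc I. P\'olik and T. Terlaky}, {\em A survey of the S-lemma}, SIAM Rev.,
49 (2007), pp.~371--418.

\bibitem{PSS} {\sc M. Porcelli, V. Simoncini, and M. Stoll}, {\em Preconditioning
PDE-constrained optimization with $L^1$-sparsity and control constraints}, Comput.
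Math. Appl., 74 (2017), pp.~1059--1075; arXiv:1611.07201.

\bibitem{PST} {\sc M. Porcelli, V. Simoncini, and M. Tani}, {\em Preconditioning of
active-set Newton methods for PDE-constrained optimal control problems}, SIAM J. Sci.
Comput., 37 (2015), pp.~S472--S502; arXiv:1407.1144.

\bibitem{RT} {\sc J. Rauch and M. Taylor}, {\em Potential and scattering theory on
wildly perturbed domains}, J. Funct. Anal., 18 (1975), pp.~27--59.

\bibitem{ST} {\sc E. B. Saff and V. Totik}, {\em Logarithmic Potentials with External
Fields}, Springer, Berlin, 1997.

\bibitem{SU} {\sc A. Schiela and S. Ulbrich}, {\em Operator preconditioning for a class
of inequality constrained optimal control problems}, SIAM J. Optim., 24 (2014),
pp.~435--466.

\bibitem{Va} {\sc N. Th. Varopoulos}, {\em Isoperimetric inequalities and Markov
chains}, J. Funct. Anal., 63 (1985), pp.~215--239.
\end{thebibliography}

\section*{Appendix}
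We give here the proofs of the two lemmas of Section~\ref{sec:iter}.

\vskip 0.1in
{\it Proof of Lemma~\ref{le:dense}.}
We may assume $\alpha_u>0$. Indeed, as $\alpha_u\downarrow0$ the value of $\chi$ is
eventually constant, and one of the finitely many active sets serves along a
subsequence. We have $B=-\Delta_h$ and $t_h=6h^{-2}$. For large $\chi_*$, the number
$\rho\ge\chi^{8/3}$ is large and $t_-\le\rho/2$. Consequently
$$
\rho/2\le\min\{\kappa,t_h\}\le\rho .
$$

Let $r$ be the largest multiple of $h$ not exceeding $\rho^{-1/8}$. Since
$h\le\sqrt6\,\rho^{-1/2}$, we have $r\asymp\rho^{-1/8}$ and $r\ge2h$. Let $\Gamma$ be
the set of nodes with at least one coordinate that is an integer multiple of $3r$.
Removing $\Gamma$ splits the grid into uncoupled boxes. We call a box a {\em cell} if
it consists of the nodes of an open cube of side $3r$. The number of cells is
$\gtrsim\rho^{3/8}\ge\chi$. The {\em core} of a cell is the set of nodes in the
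concentric open cube of side $r$. We first prescribe one singular value in each cell,
and then show that the cells barely interact.

{\em Step 1: a single cell.} In this step $B$ denotes the principal submatrix of one
cell. For a subset $U$ of the core, let $T$ be its complement in the cell. Define $R$
and $Y_T$ by (\ref{YT}), and put $y(U)=\|Y_T\|$. By Lemma~\ref{le:red},
$y(\emptyset)\le1$.

The Laplacian of the core has smallest eigenvalue at most
$3\pi^2/r^2\lesssim\rho^{1/4}$. The proof of Corollary~\ref{cor:upwind} allows the
choice $g_+\lesssim1/t_h$ for it. For $j=1$ the quantity $K_+$ of the core is thus
$\gtrsim\chi^2$, and it exceeds $1024$ if $\chi_*$ is large. By (\ref{lowY}) and
monotonicity, some subset $U_0$ of the core satisfies $y(U_0)\gtrsim\chi$.

We claim that every nonempty $U$ contains an index $i$ with
\begin{equation}\label{drop}
y(U\setminus\{i\})\ge y(U)-C_1,
\end{equation}
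where $C_1\ge1$ is an absolute constant. The Sobolev inequality on $\mathbb Z^3$
\cite{Va} states that $\|z\|_{\ell^6}^2\lesssim h^2z^TBz$. By H\"older's inequality,
$$
\|z\|^2=\|\Pi_Uz\|^2+\|\Pi_Tz\|^2\lesssim
\big(|U|^{2/3}t_h^{-1}+\kappa^{-1}\big)\,z^T(B+V)z .
$$
Therefore $\rho\|R\|\lesssim|U|^{2/3}$. For a unit vector $f$ and $z=Rf$ we have
$$
z^T(B+t_-I)z+\kappa\|\Pi_Tz\|^2=f^TRf\le\|R\| .
$$
As $\|B+t_-I\|\le3t_h$, this gives both $\|Y_Tf\|^2\le\kappa\|R\|$ and
$\|f-Y_Tf\|^2=\|(B+t_-I)z\|^2\le3t_h\|R\|$. Hence
$y(U)\le1+\sqrt{3\rho\|R\|}\lesssim|U|^{1/3}$.

Let $u,v$ be unit left and right singular vectors of $Y_T$ for $y=y(U)$. The vector $u$
is supported in $T$, and $\kappa u^TR=yv^T$. Moving $i$ from $U$ to $T$ replaces $R$ by
$R-Re_ie_i^TR/(\kappa^{-1}+R_{ii})$. Testing with $u$ and $v$, we get
$$
y(U\setminus\{i\})\ge y-\frac{y\,v_i(Rv)_i}{\kappa^{-1}+R_{ii}}.
$$
Since $R_{ii}\ge1/(t_h+t_-)$, the denominator is at least $1/(2\rho)$. Moreover,
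$\sum_{i\in U}|v_i(Rv)_i|\le\|R\|$. For some $i\in U$ the loss is therefore at most
$2y\rho\|R\|/|U|\lesssim1$. This proves (\ref{drop}).

Start from $U_0$ and remove indices one at a time according to (\ref{drop}). The values
$y(U)$ pass from $\gtrsim\chi$ to at most one, and never fall by more than $C_1$ in a
step. Thus, for a small absolute constant $c_1>0$, every number in $[0,c_1\chi]$ is
within distance $C_1$ of some $y(U)$. Decreasing $c_1$ if necessary, there are at least
$k=\lfloor c_1\chi\rfloor$ cells. For $l=1,\dots,k$, choose a set $U_l$ in the core of
the $l$th cell with $|y(U_l)-l|\le C_1$.

{\em Step 2: the whole grid.} Let $U=U_1\cup\dots\cup U_k$, let $T$ be its complement
in $\Omega_h$, and let $R$ and $Y_T$ now refer to the whole grid. Let $R^\circ$ be the
inverse of the principal submatrix of $B+V$ outside $\Gamma$, padded with zeros. The
matrix $Y^\circ=\kappa\Pi_TR^\circ$ is block diagonal, and the numbers $y(U_l)$ are
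among its singular values. We show that $\|Y_T-Y^\circ\|\le2$.

By monotonicity $0\le Y_T-Y^\circ\le Y_T$, so $\|(Y_T-Y^\circ)\Pi_T\|\le1$ by
Lemma~\ref{le:red}. It remains to show that the nonnegative matrix
$Z=(Y_T-Y^\circ)\Pi_U$ has norm at most one. From $(B+V)\one\ge\kappa\Pi_T\one$ and the
symmetry of $R$ we get $Y_T^T\one\le\one$. Hence the column sums of $Z$ are at most
one.

To bound the row sums, let $z=R\Pi_U\one$. Comparison with $x_1(1-x_1)/2$ gives
$0\le z\le\frac18$. Let $x^0$ be a node in $\Gamma$ or adjacent to $\Gamma$. The cube
$\|x-x^0\|_\infty<r$ contains no node of $U$, so $(B+t_+I)z=0$ at its nodes. Put
$\alpha=\sqrt{\rho/6}$, so that $\alpha h\le1$, and define
$$
\psi(x)=\frac1{8\cosh(\alpha r)}\sum_{i=1}^3\cosh\big(\alpha(x_i-x_i^0)\big).
$$
Then $\Delta_h\psi=h^{-2}(2\cosh(\alpha h)-2)\psi\le2\alpha^2\psi\le t_+\psi$.
Moreover, $\psi\ge z$ on the boundary of the cube and on $\partial\Omega$. The discrete
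maximum principle gives
$$
z(x^0)\le\psi(x^0)\le\zeta:=e^{-\alpha r}.
$$
Since $\alpha r\asymp\rho^{3/8}$, we have $\rho\zeta\le1$ for large $\chi_*$.

The vector $v=(R-R^\circ)\Pi_U\one$ equals $z$ on $\Gamma$ and satisfies $(B+V)v=0$
outside $\Gamma$. By the maximum principle, $0\le v\le\zeta$. Now use the equation for
$v$ at $i\in T\setminus\Gamma$, and the equation for $z$ at $i\in\Gamma$. In both cases
the values at the six neighbors are at most $\zeta$, so $(t_h+t_+)v_i\le t_h\zeta$. For
$i\in T$, the $i$th row sum of $Z$ is thus $\kappa v_i\le\rho\zeta\le1$, and the other
rows vanish. It follows that $\|Z\|\le1$.

By Weyl's inequality, each $l\in\{1,\dots,k\}$ is within distance $C_1+2$ of a singular
value of $Y_T$. By Lemma~\ref{le:red}, each $\omega l$ is then within distance
$2C_1+7$ of some $\sqrt{\lambda_j(\cA)}$, where $\cA$ is the active set that
corresponds to $T$. As $\sqrt2\le\omega\le2$, the lemma follows.
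\endproof

\vskip 0.2in
{\it Proof of Lemma~\ref{le:poly}.}
After scaling, $r=1$ and $k\delta\le1/100$. We use a weight to keep the maximum away
from the endpoints, as is customary for weighted polynomials \cite{ST}. Let
$f(x)=(1-x^2)^kq(x)$, and let $\|f\|_\infty\ge f(0)=1$ be its maximum modulus on
$[-1,1]$, attained at $x_0$.

On $[-\frac12,\frac12]$ we have $|q|\le(4/3)^k\|f\|_\infty$. The Chebyshev polynomial
of degree $k$ is at most $4^k$ at the point $2$. By its extremal property,
$|q|\le(16/3)^k\|f\|_\infty$ on $[-1,1]$. Evaluating at $x_0$ gives
$1-x_0^2\ge3/16$.

Choose $x\in\Theta$ with $|x-x_0|\le\delta\le1/100$. Every point $s$ between $x_0$ and
$x$ satisfies $1-s^2>1/9$. Since $f$ has degree at most $3k$, Bernstein's inequality
gives $|f'(s)|\le9k\|f\|_\infty$ at these points. Therefore
$$
|q(x)|\ge|f(x)|\ge(1-9k\delta)\|f\|_\infty>\tfrac12 ,
$$
which is the assertion.
\endproof

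\end{document}
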